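# The Optimal First-Order Rate for Multi-Objective Bi-Level Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast deterministic first-order methods can find approximate KKT points in Multi-Objective Bi-Level Optimization (MOBLO) with non-convex upper-level objectives, a strongly convex lower level, and only Lipschitz gradients. With $K$ upper-level iterations of $T$ lower-level steps each, the FORUM method of Ye et al. has residual $\mathcal O(K^{-1/4}+\Gamma(T))$, where $\Gamma$ decays exponentially. We prove that the optimal residual for this oracle budget is $\Theta(K^{-1}+(\kappa/(KT))^{2/3})$, where $\kappa$ is the lower-level condition number. The upper bound comes from a sliding multi-gradient method. It needs fewer assumptions than FORUM and, up to the target accuracy, worsens none of the objectives. The lower bound holds for every choice of KKT multipliers. The two bounds also match in the smoothness constants and the initial gap, with no logarithmic loss.

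## 1 Introduction

This paper concerns the MOBLO problem
$$\min_{\alpha\in\mathbb R^n,\ \omega\in\mathbb R^p}\big(F_1(\alpha,\omega),\dots,F_m(\alpha,\omega)\big)\quad\text{s.t.}\quad \omega=\omega^*(\alpha):=\arg\min_y f(\alpha,y).\tag{1}$$
The Upper-Level (UL) objectives $F_i$ may be non-convex, and the Lower-Level (LL) objective $f$ is strongly convex in $\omega$. Write $z=(\alpha,\omega)$ and $f^*(\alpha)=\min_yf(\alpha,y)$, and let $\Sigma$ be the probability simplex in $\mathbb R^m$. Feasibility and Karush–Kuhn–Tucker (KKT) stationarity are measured by
$$q(z)=f(z)-f^*(\alpha),\qquad \mathcal K(z)=\inf_{\lambda\in\Sigma,\ \nu\ge0}\Big\|\sum_{i=1}^m\lambda_i\nabla F_i(z)+\nu\nabla q(z)\Big\|^2.$$

Ye et al. [1] introduced the fully first-order method FORUM. Their main theorem bounds $\max\{\mathcal K,q\}$ by $\mathcal O(K^{-1/4}+\Gamma(T))$. It assumes that $F_i$ and $\nabla F_i$ are bounded, that $q$ stays bounded along the iterates, and that $T$ exceeds a threshold.

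A better exponent is available from single-objective theory. Applied to a fixed weighted sum of the $F_i$, the penalty method of Shen et al. [2] reaches residual $\varepsilon$ in $\mathcal O(\varepsilon^{-3/2})$ iterations. However, it differentiates the UL objectives at every iteration, and it may sacrifice one objective for another. It also leaves open how many gradients of each level are necessary.

**Table 1.** Oracle calls for $\max\{\mathcal K,q\}\le\varepsilon$. The first two rows suppress $\kappa$. The third row combines known tools, as explained in Section 2.

| Method | UL calls | LL calls |
|---|---|---|
| FORUM [1] | $\mathcal O(\varepsilon^{-4})$ | $\tilde{\mathcal O}(\varepsilon^{-4})$ |
| Weighted sum, penalty descent [2] | $\mathcal O(\varepsilon^{-3/2})$ | $\tilde{\mathcal O}(\varepsilon^{-3/2})$ |
| Weighted sum, penalty, minimax solver [3] | $\tilde{\mathcal O}(\kappa\varepsilon^{-3/2})$ | $\tilde{\mathcal O}(\kappa\varepsilon^{-3/2})$ |
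| **SLIM (Theorem 1)** | $\mathcal O(\varepsilon^{-1})$ | $\mathcal O(\kappa\varepsilon^{-3/2})$ |
| **Lower bound (Theorem 2)** | $\Omega(\varepsilon^{-1})$ | $\Omega(\kappa\varepsilon^{-3/2})$ |

We settle this question with a **SLI**ding **M**ulti-gradient method (SLIM) and matching lower bounds. There are three contributions.

- SLIM needs only $\mathcal O(\varepsilon^{-1})$ UL calls, independently of the lower level. It dispenses with the three boundedness assumptions of [1], and it controls every objective separately.
- Each of its two oracle counts is optimal among deterministic algorithms, however many calls are made to the other oracle.
- We obtain the minimax rate, up to absolute constants, for all large $K$ and every $T\ge1$.

## 2 Related Works

**Multi-Objective Optimization.** Multi-gradient descent [4, 5] minimizes the largest linearized change among the objectives, and Tanabe et al. [6] give a proximal version. SLIM uses the same max-of-linearizations model. It reuses one model for many steps, following the gradient sliding idea that Lan [7] developed for convex problems.

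**Bi-Level Optimization.** The KKT criterion used in [1] follows BOME [8]. Related criteria are studied for convex [9] and weakly convex [10] lower levels. As exploited by Lu and Mei [9], the penalty problem $\min F+\nu q$ is a minimax problem. In our setting, feasibility calls for $\nu\asymp\sqrt{\kappa/\varepsilon}$. The $\tilde{\mathcal O}(\sqrt\kappa\,\nu/\varepsilon)$ bound of [3] then gives the third row of Table 1. Our inner loop follows the proximal-point approach of [3] and uses Nesterov's acceleration [11]. Optimal solvers for strongly-convex–strongly-concave problems are due to Kovalev and Gasnikov [12]. We analyze a simple solver for the special case needed here.

If $\nabla^2f$ is also Lipschitz, first-order methods can make the squared hypergradient norm at most $\varepsilon$ with $\tilde{\mathcal O}(\varepsilon^{-1})$ calls [13], or even $\mathcal O(\varepsilon^{-1})$ calls [14]. Lower bounds for that setting appear in [15]. These results do not determine the complexity under the assumptions of [1], where the hypergradient need not exist.

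Our lower bound uses the zero-chains and resisting rotations of Carmon et al. [16]. It also inserts quadratic paths into a non-convex chain, as in [3, 17]. The additional difficulty is that the algorithm chooses $\nu$, so a single instance must be hard for all $\nu\ge0$.

**Multi-Objective Bi-Level Optimization.** MOML [18] and gMOBA [19] have asymptotic guarantees. MoCo [20] and the methods of [21] have finite-time guarantees based on second derivatives of $f$. Zhang et al. [22] allow a convex lower level and obtain the rate $\mathcal O(mK^{-1/2})$ for a different KKT system. Their method differentiates the constraint $\nabla_\omega f=0$ and assumes a constraint qualification. The closest works to ours are [1] and [2].

## 3 The SLIM Algorithm

Section 3.1 turns one UL gradient evaluation into a family of saddle-point problems. Section 3.2 solves these using gradients of $f$ alone. Throughout, $f(\alpha,\cdot)$ is $c$-strongly convex, $\nabla f$ is $L_f$-Lipschitz, $\kappa=L_f/c$, and $\Lambda=14L_f$.

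### 3.1 Reformulation of MOBLO

Fix a penalty $\nu>0$. We aim to decrease all of the functions $P_i=F_i+\nu q$ together. For $u=(u_\alpha,u_\omega)$, put
$$H(u,y)=f(u)-f(u_\alpha,y),$$
so that $q(u)=\max_yH(u,y)$. Given a UL iterate $z_k$ and a center $x\in\mathbb R^{n+p}$, define
$$\varphi_k(u)=\frac1\nu\max_i\langle\nabla F_i(z_k),u-z_k\rangle,\qquad \Psi_x(u,y)=\varphi_k(u)+H(u,y)+\frac\Lambda2\|u-x\|^2.$$
Then $E(x)=\min_u\max_y\Psi_x(u,y)$ is the Moreau envelope of $\varphi_k+q$. One UL iteration takes up to $S$ normalized descent steps on $E$.

### 3.2 Sliding Multi-Gradient Method

The basic update is
$$\mathcal T_x(u,y)=\arg\min_w\Big\{\varphi_k(w)+\langle\nabla_uH(u,y),w\rangle+\frac\Lambda2\|w-x\|^2\Big\}.$$
Let $G_k$ be the matrix with columns $\nabla F_i(z_k)$. By duality,
$$\mathcal T_x(u,y)=x-\Lambda^{-1}\big(\nu^{-1}G_k\lambda+\nabla_uH(u,y)\big),\tag{2}$$
where $\lambda$ solves the $m$-dimensional quadratic program
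$$\max_{\lambda\in\Sigma}\ \nu^{-1}\langle G_k\lambda,x-z_k\rangle-\frac1{2\Lambda}\big\|\nu^{-1}G_k\lambda+\nabla_uH(u,y)\big\|^2.$$

Let $\tau=1/(2\sqrt\kappa)$. A *round at $x$* updates $(u,y)$ by setting $v=y$ and repeating the following step $\lceil3\sqrt\kappa\rceil$ times:
$$\begin{aligned}
&\tilde y=\frac{y+\tau v}{1+\tau},\qquad u^+=\mathcal T_x(u,\tilde y),\qquad g=\nabla_\omega f(u^+_\alpha,\tilde y),\\
&y^+=\tilde y-\frac g{L_f},\qquad v^+=(1-\tau)v+\tau\tilde y-\frac\tau cg.
\end{aligned}\tag{3}$$
Each step uses three gradients of $f$.

**Algorithm 1 (SLIM).** Input: $z_0=(\alpha_0,\omega_0)$, penalty $\nu$, radii $\rho,\eta$, and integers $S,R$.

1. Run Nesterov's method on $f(\alpha_0,\cdot)$ from $\omega_0$ until $\|\nabla_\omega f(\alpha_0,\omega)\|\le c\eta$. Set $z_1=(\alpha_0,\omega)$ and $k=1$.
2. Evaluate $G_k$. Set $x=u=z_k$, $y=\omega_k$ and $j=0$. Perform $R$ rounds at $x$.
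3. While $j<S$ and $\|u-x\|>4\rho$: set $x\leftarrow x+\rho\frac{u-x}{\|u-x\|}$ and $j\leftarrow j+1$, then perform four rounds at $x$.
4. Perform $R$ rounds at $x$ and set $z_{k+1}=u$.
5. If $j=S$, increase $k$ by one and go to Step 2. Otherwise return $\hat z=u$, the penalty $\nu$, and the vector $\hat\lambda$ associated with $\mathcal T_x(u,y)$ in (2).

## 4 Analysis

We first bound the two oracle counts and then derive the convergence rate. Let $\Phi_i(\alpha)=F_i(\alpha,\omega^*(\alpha))$.

**Assumption 1.** For every $i$, $\nabla F_i$ is $L_F$-Lipschitz and $\Phi_i(\alpha_0)-\inf_zF_i(z)\le\Delta$.

**Assumption 2.** The function $f(\alpha,\cdot)$ is $c$-strongly convex for every $\alpha$, $\nabla f$ is $L_f$-Lipschitz, and $\|\omega_0-\omega^*(\alpha_0)\|\le D$.

Both follow from the assumptions of [1]. The bound $|F_i|\le M$ imposed there gives $\Delta=2M$, and $D$ merely names the initial distance.

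A *UL call* returns the values and gradients of all $F_i$ at one point. An *LL call* does the same for $f$. We say that $z$ is an *$(\epsilon,\delta)$-KKT point* if $\mathcal K(z)\le\epsilon^2$ and $q(z)\le\delta$. In [1], stationarity is evaluated at the multipliers produced by the algorithm. Our results also hold under that convention, since SLIM returns its multipliers and the lower bound covers all of them.

From here on, $\mathcal O$ and $\asymp$ hide only absolute constants unless stated otherwise.

### 4.1 Complexity Analysis

Define
$$K_*=\frac{L_F\Delta}{\epsilon^2},\qquad T_*=\kappa\sqrt{\frac{L_f\Delta}{L_F\delta}},$$
and choose
$$S=1+\Big\lceil\frac{30T_*}{\sqrt\kappa}\Big\rceil,\quad \nu=\frac{SL_F}{\Lambda},\quad \rho=\frac{\epsilon}{13SL_F},\quad \eta=\frac{\rho}{80\kappa K_*},\quad R=\Big\lceil\log_2\frac{4\Delta}{\nu L_f\eta^2}\Big\rceil.\tag{4}$$

**Theorem 1.** Let Assumptions 1 and 2 hold, let $0<\epsilon^2\le L_F\Delta$, and let $\delta>0$. With the parameters (4), the output of Algorithm 1 satisfies
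$$\Big\|\sum_i\hat\lambda_i\nabla F_i(\hat z)+\nu\nabla q(\hat z)\Big\|\le\epsilon,\qquad q(\hat z)\le\delta,\qquad F_i(\hat z)\le\Phi_i(\alpha_0)+\frac{\epsilon^2}{L_F}\ \text{ for all }i.$$
The algorithm makes at most $340K_*$ UL calls. Its number of LL calls is
$$\mathcal O\Big(K_*T_*+\sqrt\kappa\,K_*\log(2\kappa K_*)+\sqrt\kappa\log\big(2+L_FD^2/\Delta\big)\Big).\tag{5}$$

The proof is in Appendix A. When $\delta=\epsilon^2\to0$, the first term of (5) dominates. For $m\le n+p$, SLIM needs $\mathcal O(m(n+p))$ memory, as FORUM does. It solves a small quadratic program at every inner step, whereas FORUM solves one per UL iteration.

**Theorem 2.** There is an absolute constant $C$ with the following property. Let $m\ge1$ and suppose that
$$\kappa\ge C,\qquad \delta\le\frac{c\Delta}{2L_F},\qquad K_*\ge CT_*,\qquad \epsilon\le\frac{L_FD}{C}.\tag{6}$$
Consider a deterministic algorithm that makes at most $N_{\rm U}$ UL calls and at most $N_{\rm L}$ LL calls, in every dimension. If
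$$N_{\rm U}\le K_*/C\qquad\text{or}\qquad N_{\rm L}\le K_*T_*/C,$$
then on some instance satisfying Assumptions 1 and 2 its output is not an $(\epsilon,\delta)$-KKT point. This instance also satisfies $|F_i|\le\Delta/2$ and $\|\nabla F_i\|\le\sqrt{2L_F\Delta}$.

The hard instances therefore lie in the smaller function class of [1]. The proof, in Appendix B, sums $\mathcal O(\log\kappa)$ independent problems, each of which rules out one range of the multiplier $\nu$. Their objective gaps form a geometric series, so no logarithm is lost.

### 4.2 Convergence Analysis

Let $\mathcal R^*(K,T)$ be the best worst-case value of $\max\{\mathcal K(\hat z),q(\hat z)\}$ over deterministic algorithms with $K$ UL calls and $KT$ LL calls in total. The worst case is over all instances, of any dimension, that satisfy Assumptions 1 and 2. Up to a constant factor, this is the budget of FORUM with parameters $(K,T)$.

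**Theorem 3.** Fix $m\ge1$ and $L_F,L_f,c,\Delta,D>0$ with $\kappa\ge C$. There is a $K_0$, independent of $T$, such that for all $K\ge K_0$ and $T\ge1$,
$$\boxed{\ \mathcal R^*(K,T)\asymp\frac{L_F\Delta}{K}+\frac{(\kappa^2L_fL_F)^{1/3}\,\Delta}{(KT)^{2/3}}\ }$$
SLIM attains the upper bound, which holds for every $\kappa\ge1$.

The proof is in Appendix C. With the problem constants fixed, the theorem has three consequences.

- A constant $T$ already gives the rate $K^{-2/3}$, with no error floor $\Gamma(T)$.
- The rate $K^{-1}$ is attainable exactly when $T=\Omega(\sqrt K)$.
- No deterministic method has a guarantee $\mathcal O(K^{-a}+\Gamma(T))$ on this class with $a>2/3$. To see this, take $T$ proportional to $\log K$.

## 5 Conclusion

We have found the optimal deterministic rate for the KKT criterion of FORUM, jointly in both oracle budgets and in $L_F$, $L_f$, $c$ and $\Delta$. The UL objectives need only as many gradient evaluations as in single-level non-convex optimization. The additional cost of the bi-level structure falls on the lower level and cannot be avoided. SLIM requires knowledge of these four constants, and its practical performance has not been tested. The lower bound is high-dimensional and does not cover general randomized algorithms.

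## References

[1] F. Ye, B. Lin, X. Cao, Y. Zhang, I. W. Tsang. A first-order multi-gradient algorithm for multi-objective bi-level optimization. arXiv:2401.09257.

[2] H. Shen, Q. Xiao, T. Chen. On penalty-based bilevel gradient descent method. arXiv:2302.05185.

[3] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI, 2021.

[4] J. Fliege, B. F. Svaiter. Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res., 2000.

[5] J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. C. R. Math., 2012.

[6] H. Tanabe, E. H. Fukuda, N. Yamashita. Proximal gradient methods for multiobjective optimization and their applications. Comput. Optim. Appl., 2019.

[7] G. Lan. Gradient sliding for composite optimization. Math. Program., 2016.

[8] B. Liu, M. Ye, S. Wright, P. Stone, Q. Liu. BOME! Bilevel optimization made easy: A simple first-order approach. NeurIPS, 2022.

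[9] Z. Lu, S. Mei. First-order penalty methods for bilevel optimization. arXiv:2301.01716.

[10] J. H. Alcantara, M. Inoue, A. Takeda. Improved KKT complexity for first-order bilevel optimization under weak lower-level convexity. arXiv:2609.39736.

[11] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[12] D. Kovalev, A. Gasnikov. The first optimal algorithm for smooth and strongly-convex-strongly-concave minimax optimization. NeurIPS, 2022.

[13] L. Chen, Y. Ma, J. Zhang. Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. arXiv:2306.14853.

[14] Z. Gu, Q. Wu, J. Yang. SGHA: A single-loop fully first-order algorithm for nonconvex-strongly-convex bilevel optimization. arXiv:2608.23211.

[15] L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331.

[16] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

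[17] H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS, 2021.

[18] F. Ye et al. Multi-objective meta learning. NeurIPS, 2021.

[19] X. Yang, W. Yao, H. Yin, S. Zeng, J. Zhang. Gradient-based algorithms for multi-objective bi-level optimization. arXiv:2406.05455.

[20] H. Fernando et al. Mitigating gradient bias in multi-objective learning: A provably convergent approach. ICLR, 2023.

[21] Z. Zhang et al. Multi-objective bilevel learning. arXiv:2511.07824.

[22] Z. Zhang, M. S. Oh, Z. Qin, J. Li, X. Zhang, J. Liu. A tale of two problems: Multi-task bilevel learning meets equality constrained multi-objective optimization. arXiv:2605.09094.

# Appendix

## A Upper Bound Analysis

Write $L=L_f$. We use the following standard facts.

- An $\ell$-smooth function $P$ that is bounded below satisfies $\|\nabla P\|^2\le2\ell(P-\inf P)$.
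- The map $\omega^*$ is $\kappa$-Lipschitz and $\nabla q(u)=\nabla_uH(u,\omega^*(u_\alpha))$. Hence $\nabla q$ is $3\kappa L$-Lipschitz.
- $2cq\le\|\nabla_\omega f\|^2\le2Lq$.

Since proximal maps are non-expansive,
$$\Lambda\|\mathcal T_x(u,y)-\mathcal T_x(u',y')\|\le\|\nabla_uH(u,y)-\nabla_uH(u',y')\|\le2L\|u-u'\|+L\|y-y'\|.\tag{7}$$

### A.1 Lemmas

Fix $k$. The function $\Psi_x$ is $12L$-strongly convex in $u$ and $c$-strongly concave in $y$. Let $d_x(y)=\min_u\Psi_x(u,y)$, with minimizer $u_x(y)$.

Let $\bar x$ minimize $\max_y\Psi_x(\cdot,y)$, and put $\bar y=\omega^*(\bar x_\alpha)$. Because $\nabla q(\bar x)=\nabla_uH(\bar x,\bar y)$, the optimality condition for $\bar x$ gives
$$\bar x=u_x(\bar y)=\mathcal T_x(\bar x,\bar y),\qquad E(x)=d_x(\bar y)=\max_yd_x(y).$$
We measure the error of a pair $(u,y)$ by
$$e_x(y)=E(x)-d_x(y),\qquad \mathcal E_x(u,y)=e_x(y)+6L\|u-u_x(y)\|^2.$$

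**Lemma 1.** The following hold for all $x,x',u,y$.

(a) $3L\|u-\bar x\|^2\le\mathcal E_x(u,y)$ and $\frac c2\|y-\bar y\|^2\le e_x(y)$.

(b) If $\xi\in\partial_u\Psi_x(u,y)$, then $\mathcal E_x(u,y)\le E(x)-\Psi_x(u,y)+\|\xi\|^2/(12L)$.

(c) $E(x')\le E(x)+\Lambda\langle x-\bar x,x'-x\rangle+\frac\Lambda2\|x'-x\|^2$.

(d) $\mathcal E_{x'}(u,y)\le2\mathcal E_x(u,y)+33L\|x'-x\|^2$.

*Proof.* (a) We have $E(x)\ge\Psi_x(\bar x,y)\ge d_x(y)+6L\|\bar x-u_x(y)\|^2$. Thus
$$6L\|\bar x-u_x(y)\|^2\le e_x(y).\tag{8}$$
The first claim follows from $\|u-\bar x\|^2\le2\|u-u_x(y)\|^2+2\|u_x(y)-\bar x\|^2$. The second follows from the $c$-strong concavity of $d_x$.

(b) Strong convexity gives $d_x(y)\ge\Psi_x(u,y)-\|\xi\|^2/(24L)$ and $\|u-u_x(y)\|\le\|\xi\|/(12L)$.

(c) Use $u=\bar x$ in the minimum defining $E(x')$.

(d) Put $h=x'-x$. Then $\Psi_{x'}(u,y)=\Psi_x(u,y)+\Lambda\langle x-u,h\rangle+\frac\Lambda2\|h\|^2$, so strong convexity yields
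$$d_{x'}(y)\ge d_x(y)+\Lambda\langle x-u_x(y),h\rangle+\frac\Lambda2\|h\|^2-\frac{\Lambda^2}{24L}\|h\|^2.$$
Subtract this from (c), and use Young's inequality and (8):
$$e_{x'}(y)\le e_x(y)+\Lambda\langle u_x(y)-\bar x,h\rangle+\frac{\Lambda^2}{24L}\|h\|^2\le2e_x(y)+\frac{49}3L\|h\|^2.$$
Also $\|u_{x'}(y)-u_x(y)\|\le\Lambda\|h\|/(12L)$, and therefore
$$6L\|u-u_{x'}(y)\|^2\le12L\|u-u_x(y)\|^2+\frac{49}3L\|h\|^2.$$
Adding the last two displays proves (d). ∎

**Lemma 2.** A round at $x$ multiplies $\mathcal E_x(u,y)$ by at most $1/2$.

*Proof.* We show that each step (3) multiplies $\mathcal V=\mathcal E_x(u,y)+\frac c2\|v-\bar y\|^2$ by at most $1-\tau$. Put
$$r=\|u-u_x(y)\|,\qquad b=\|u^+-u_x(y)\|,\qquad \psi=\Psi_x(u^+,\tilde y).$$

By the optimality of $u^+$, the vector $\xi=\nabla_uH(u^+,y^+)-\nabla_uH(u,\tilde y)$ lies in $\partial_u\Psi_x(u^+,y^+)$. By (7), $\|\xi\|\le2L(r+b)+\|g\|$. Smoothness in $y$ gives $\Psi_x(u^+,y^+)\ge\psi+\|g\|^2/(2L)$. Lemma 1(b) now implies
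$$\mathcal E_x(u^+,y^+)\le E(x)-\psi-\frac{\|g\|^2}{4L}+Lr^2+Lb^2.\tag{9}$$

For any $y'$, strong convexity in $u$ and strong concavity in $y$ give
$$d_x(y')+6L\|u^+-u_x(y')\|^2\le\Psi_x(u^+,y')\le\psi-\langle g,y'-\tilde y\rangle-\frac c2\|y'-\tilde y\|^2.$$
Combine the cases $y'=y$ and $y'=\bar y$ with weights $1-\tau$ and $\tau$:
$$E(x)-\psi\le(1-\tau)\big(e_x(y)-6Lb^2\big)-\big\langle g,(1-\tau)(y-\tilde y)+\tau(\bar y-\tilde y)\big\rangle-\frac{\tau c}2\|\bar y-\tilde y\|^2.\tag{10}$$

Convexity of the squared norm and $\tau^2/(2c)=1/(8L)$ give
$$\frac c2\|v^+-\bar y\|^2\le\frac{(1-\tau)c}2\|v-\bar y\|^2+\frac{\tau c}2\|\tilde y-\bar y\|^2-\tau\big\langle g,(1-\tau)v+\tau\tilde y-\bar y\big\rangle+\frac{\|g\|^2}{8L}.\tag{11}$$

Add (9), (10) and (11). The inner products sum to $-(1-\tau)\langle g,y+\tau v-(1+\tau)\tilde y\rangle=0$. Since $6(1-\tau)\ge3$, the coefficient of $b^2$ is negative and $Lr^2\le(1-\tau)6Lr^2$. The coefficient of $\|g\|^2$ is also negative. Hence $\mathcal V^+\le(1-\tau)\mathcal V$.

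A round starts with $v=y$, so initially $\mathcal V\le2\mathcal E_x$ by Lemma 1(a). Finally, $2(1-\tau)^{\lceil3\sqrt\kappa\rceil}\le2e^{-3/2}<1/2$. ∎

### A.2 Proof of Theorem 1

Let $\zeta=\epsilon^2/(338L_F)=\Delta/(338K_*)$. From (4),
$$S\ge2,\qquad \nu\Lambda=SL_F,\qquad \nu\Lambda\rho=\epsilon/13,\qquad S\nu\Lambda\rho^2=2\zeta.$$

**Small perturbations.** Each $P_i$ is bounded below by $\inf F_i$. It is $L_P$-smooth with $L_P=L_F+3\kappa L\nu\le\kappa SL_F$, and $\sqrt{L_P}\,\eta\le\sqrt\Delta/(1040K_*)$. Hence, if $P_i(z)\le\inf F_i+2\Delta$ and $\|z'-z\|\le\eta$, then
$$P_i(z')\le P_i(z)+2\sqrt{L_P\Delta}\,\eta+\frac{L_P}2\eta^2\le P_i(z)+\zeta.\tag{12}$$

We prove by induction that, whenever iteration $k$ starts,
$$P_i(z_k)\le\Phi_i(\alpha_0)+(2-k)\zeta\qquad\text{for all }i.\tag{13}$$
For $k=1$, apply (12) at $z=(\alpha_0,\omega^*(\alpha_0))$. Now assume (13). It implies $\nu q(z_k)\le2\Delta$ and $\|\nabla F_i(z_k)\|^2\le4L_F\Delta$.

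**Step 2.** At $x=u=z_k$ and $y=\omega_k$, we have $\Psi_x(u,y)=0$ and $E(x)\le q(z_k)$. Moreover, $\nu^{-1}\nabla F_1(z_k)+(0,\nabla_\omega f(z_k))$ belongs to $\partial_u\Psi_x(u,y)$. Lemma 1(b) gives
$$\mathcal E_x(u,y)\le q(z_k)+\frac{8L_F\Delta/\nu^2+4Lq(z_k)}{12L}\le\frac{12\Delta}\nu.$$
After $R$ rounds, Lemma 2 gives $\mathcal E_x\le3L\eta^2\le3L\rho^2$.

**Step 3.** The bound $\mathcal E_x\le3L\rho^2$ holds at every test of the loop. Indeed, a move raises the error to at most $39L\rho^2$ by Lemma 1(d), and four rounds divide it by at least $16$. Thus $\|u-\bar x\|\le\rho$ at every test.

A move from $x$ to $x'$ therefore satisfies $\langle x-\bar x,x'-x\rangle\le-4\rho^2+\rho^2$. By Lemma 1(c), it lowers $E$ by at least $2\Lambda\rho^2$. When the loop ends after $j\le S$ moves,
$$E(x)\le q(z_k)-2j\Lambda\rho^2,\qquad\|x-z_k\|\le j\rho.$$
Using the smoothness of $F_i$ and $L_F\le\nu\Lambda/2$, we obtain for every $i$
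$$\begin{aligned}
P_i(\bar x)&\le F_i(z_k)+\nu\varphi_k(\bar x)+\nu q(\bar x)+L_F\|\bar x-x\|^2+L_F\|x-z_k\|^2\\
&\le F_i(z_k)+\nu E(x)+L_Fj^2\rho^2\\
&\le P_i(z_k)-j\nu\Lambda\rho^2.
\end{aligned}$$

**Step 4.** Since $3L\rho^2\le12\Delta/\nu$, another $R$ rounds give $\mathcal E_x\le3L\eta^2$. Hence $\|z_{k+1}-\bar x\|\le\eta$, and (12) yields
$$P_i(z_{k+1})\le P_i(z_k)-\frac{2j}S\zeta+\zeta.\tag{14}$$
If $j=S$, this proves (13) for $k+1$.

Because $P_i\ge\Phi_i(\alpha_0)-\Delta$, (13) forces $k\le2+\Delta/\zeta\le340K_*$. So the algorithm stops within the claimed number of UL calls. At termination, (13) and (14) give $F_i(\hat z)\le P_i(\hat z)\le\Phi_i(\alpha_0)+2\zeta$, which proves the bound on the objectives.

**Stationarity.** In the last iteration $j<S$, so the loop ended with $\|u-x\|\le4\rho$. Hence $\|x-\bar x\|\le5\rho$. After Step 4, Lemma 1(a) gives $\|u-\bar x\|\le\eta$ and $\|y-\bar y\|\le\sqrt{6\kappa}\,\eta\le3\kappa\eta$. By (7) and the Lipschitz continuity of $\omega^*$,
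$$\Lambda\|\mathcal T_x(u,y)-\bar x\|\le5\kappa L\eta,\qquad\|\nabla q(u)-\nabla_uH(u,y)\|\le4\kappa L\eta.$$
Equation (2) then gives
$$\|G_k\hat\lambda+\nu\nabla q(\hat z)\|\le\nu(5\Lambda\rho+9\kappa L\eta)\le6\epsilon/13.$$
Also $\|\hat z-z_k\|\le(j+6)\rho\le7S\rho$. Replacing $\nabla F_i(z_k)$ by $\nabla F_i(\hat z)$ thus adds at most $7\epsilon/13$, for a total of at most $\epsilon$.

**Feasibility.** We have $\|\nabla F_i(\hat z)\|\le2\sqrt{L_F\Delta}$. The $\omega$-block of the stationarity bound therefore gives $\nu\|\nabla_\omega f(\hat z)\|\le3\sqrt{L_F\Delta}$. Hence
$$q(\hat z)\le\frac{9L_F\Delta}{2c\nu^2}=\frac{882\,\kappa L\Delta}{L_FS^2}\le\delta.$$

**LL calls.** By (4), $R=\mathcal O(\log(2\kappa SK_*))$. One UL iteration therefore costs
$$\mathcal O\big(\sqrt\kappa(S+R)\big)=\mathcal O\big(T_*+\sqrt\kappa\log(2\kappa K_*)\big)$$
LL calls. In Step 1, Nesterov's method has objective error at most $LD^2(1-\kappa^{-1/2})^t$ after $t$ steps [11, Section 2.2]. It thus needs $\mathcal O(\sqrt\kappa\log(2+\kappa D/\eta))$ calls. Since $D/\eta=1040\,\kappa SK_*^{3/2}\sqrt{L_FD^2/\Delta}$, the total is (5). ∎

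## B Lower Bound Analysis

We take $F_1=\dots=F_m=F$, so the stationarity residual is $\|\nabla F+\nu\nabla q\|$. Auxiliary notation in this appendix is independent of Appendix A.

### B.1 Construction

We build two *gadgets* with integer parameters $B,N\ge1$ and $h\ge2$. The *delayed* gadget will be hard for $\nu\in[1,2]$, and the *direct* gadget for all $\nu\ge1$.

**Scalar functions.** Let
$$\theta(x)=\sin^2\big(\min\{|x|,\pi/2\}\big),\qquad a(x)=\operatorname{sign}(x)\theta(x),\qquad\phi(x)=\sin(x/2).$$
These functions have Lipschitz derivatives. They satisfy
$$a'=|\theta'|\le\min\{1,2|x|\},\qquad(\theta')^2=4\theta(1-\theta),\qquad\phi'\ge1/3\ \text{ on }[-\pi/2,\pi/2].$$
Fix also a bounded smooth function $\chi$ with $\chi(x)=x$ on $[-10,10]$, $|\chi'|\le1$, and $\chi''$ bounded.

**UL variables.** These are $x_{k,i}$ for $1\le k\le B$ and $1\le i\le N$. Put $\ell_i=\max\{1/N,2^{i-N}\}$, so that $\ell_N=1$, $\ell_i\le2\ell_{i-1}$ and $\sum_i\ell_i\le3$. Define
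$$\xi_{k,0}=\frac\pi2,\qquad\xi_{k,i}=\frac{x_{k,i}}{\ell_i},\qquad t_k=x_{k,N},\qquad w_k=(1-\theta(t_k))\prod_{j<k}\theta(t_j).$$
The weights $w_k$ are non-negative and sum to at most one.

**LL variables.** Both gadgets have a scalar LL variable $s$, and we write $\sigma=\sqrt N s$. The delayed gadget also has vectors $y_{k,i}\in\mathbb R^h$. Their first and last entries, multiplied by $\sqrt{N/(h\ell_i)}$, are denoted by $u_{k,i}$ and $v_{k,i}$.

Define a symmetric matrix $A$ and a norm by
$$y^\top Ay=\frac{y_1^2}h+\sum_{l<h}(y_{l+1}-y_l)^2,\qquad\|\omega\|_Q^2=N\Big(s^2+\sum_{k,i}y_{k,i}^\top Ay_{k,i}\Big).$$
For the direct gadget the last sum is empty. Direct multiplication shows that $(A^{-1})_{ll'}=h+\min\{l,l'\}-1$. Consequently,
$$y_l^2\le2h\,y^\top Ay,\qquad\frac N{2h^2}\|\omega\|^2\le\|\omega\|_Q^2\le5N\|\omega\|^2.\tag{15}$$

**Objectives.** Define the links
$$U_{k,i}=\begin{cases}a(\xi_{k,i-1})(\sin u_{k,i}-1)-\theta(v_{k,i})\,\phi(\xi_{k,i})&\text{(delayed)},\\ -a(\xi_{k,i-1})-\theta(\xi_{k,i-1})\,\phi(\xi_{k,i})&\text{(direct)}.\end{cases}$$
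Let $V_k=\sum_i\ell_iU_{k,i}$ and $V=\sum_kw_kV_k$, so that $|V_k|,|V|\le9$. For a small constant $\gamma>0$, set
$$F=-2\sum_ka(t_k)-64N\sin\frac\sigma{8N},\qquad f=\begin{cases}\frac12\|\omega\|_Q^2-\gamma(1-\theta(\sigma))V&\text{(delayed)},\\ \frac12\sigma^2+\gamma\chi(\sigma)V&\text{(direct)}.\end{cases}$$

### B.2 Lemmas

**Lemma 3.** There are absolute constants $\gamma\in(0,1/162]$ and $C_1\ge1$ such that both gadgets satisfy the following.

(a) $|F|\le2B+64N$, and $\nabla F$ is $4$-Lipschitz.

(b) $\nabla f$ is $C_1N$-Lipschitz, $f(\alpha,\cdot)$ is $N/(4h^2)$-strongly convex, and $\|\omega^*(\alpha)\|^2\le C_1h^2/N$.

*Proof.* Part (a) holds because $F$ is separable and $a'$ is $2$-Lipschitz.

For (b), note that $f$ is $C^1$ and is piecewise $C^2$ along every line. It thus suffices to bound second derivatives along lines, away from finitely many breakpoints. Dots denote derivatives in a direction $e$.

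*Weights.* Put $\vartheta_j=\min\{|t_j|,\pi/2\}$, which is piecewise affine, and let
$$\Theta=\bigotimes_{j=1}^B(\cos\vartheta_j,\sin\vartheta_j).$$
Then $w_k$ is the sum of the squared entries of $\Theta$ whose first cosine factor is in position $k$. The tensors obtained by rotating a subset of the factors through $\pi/2$ are orthonormal. Expanding the derivatives in this basis gives $\|\dot\Theta\|\le\|e\|$ and $\|\ddot\Theta\|\le\sqrt3\|e\|^2$. Hence
$$\sum_k|\dot w_k|\le2\|e\|,\qquad\sum_k|\ddot w_k|\le6\|e\|^2.\tag{16}$$

*Links.* Let $\pi_{k,i}$ be the vector of arguments of $U_{k,i}$, and put $I_k=\sum_i\ell_i\|\dot\pi_{k,i}\|^2$. The link functions have bounded first and second derivatives, and $\sum_i\ell_i\le3$. Therefore
$$\dot V_k^2+|\ddot V_k|=\mathcal O(I_k).\tag{17}$$
Every non-constant argument of $U_{k,i}$ is a single coordinate times a factor whose square is at most $2N/\ell_i$. Every coordinate appears at most twice as an argument. Hence $I_k\le4N\|e\|^2$.

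By (16) and (17), $|\dot V|=\mathcal O(\sqrt N\|e\|)$ and $|\ddot V|=\mathcal O(N\|e\|^2)$. Since $|\dot\sigma|\le\sqrt N\|e\|$, we get $|\ddot f|=\mathcal O(N\|e\|^2)$.

*Convexity.* If $e$ moves only LL variables, the weights are constant. Moreover, $|\dot\sigma|\le\|e\|_Q$, and (15) gives $I_k\le4\|e\|_Q^2$. Thus $\ddot f\ge(1-\mathcal O(\gamma))\|e\|_Q^2$. For a small absolute $\gamma$, this is at least $\frac12\|e\|_Q^2\ge N\|e\|^2/(4h^2)$.

Finally, $|f-\frac12\|\omega\|_Q^2|=\mathcal O(1)$. Comparing $\omega^*(\alpha)$ with $0$ gives $\|\omega^*(\alpha)\|_Q^2=\mathcal O(1)$, and (15) finishes the proof. ∎

Fix this $\gamma$ and put $r_0=\gamma\sin^2(\gamma/8)/12$. Note that $\nabla_\alpha F$ depends only on $\alpha$.

**Lemma 4.** In either gadget, if $t_B=0$ and $\beta\in[1,9]$, then
$$\big\|\nabla_\alpha F+\beta\gamma\nabla_\alpha V(\alpha,\omega^*(\alpha))\big\|\ge r_0,$$
where $\nabla_\alpha V$ is the partial gradient.

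*Proof.* All quantities are evaluated at $(\alpha,\omega^*(\alpha))$. Put $b_{k,i}=\theta(v_{k,i})$ for the delayed gadget and $b_{k,i}=\theta(\xi_{k,i-1})$ for the direct one. We first show that
$$w_k\ge\tfrac14\ \text{ and }\ |\xi_{k,i-1}|\ge\tfrac\pi2\quad\Longrightarrow\quad b_{k,i}\ge\sin^2(\gamma/8).\tag{18}$$

This is immediate for the direct gadget. In the delayed gadget, $\partial_sf$ vanishes whenever $s=0$, so strong convexity implies that $\omega^*(\alpha)$ has $s=0$. Drop the indices $(k,i)$. The condition $\nabla_yf=0$ and the formula for $A^{-1}$ give
$$u=\gamma w_k(\partial_uU+\partial_vU),\qquad v=\gamma w_k\big(\partial_uU+(2-1/h)\,\partial_vU\big).$$
Both partial derivatives have magnitude at most one, so $|u|\le2\gamma$ and $|v|\le3\gamma$. Under the hypothesis of (18), $|\partial_uU|=\cos u$ and $|\partial_vU|\le2|v|$. Hence $(1+4\gamma)|v|\ge\gamma\cos(2\gamma)/4$. This gives $|v|\ge\gamma/8$ and proves (18).

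Let $g_{k,i}$ be the $x_{k,i}$-component of the vector in the lemma. Each $U_{k,i}$ is non-increasing in $\xi_{k,i-1}$, and its derivative in $\xi_{k,i}$ is $-b_{k,i}\phi'(\xi_{k,i})$.

The vector $(w_j)_j$ is affine in $\theta(t_k)\in[0,1]$ and has $\ell_1$-norm at most one at both endpoints. Thus $\sum_j|\partial_{t_k}w_j|\le2|\theta'(t_k)|$. Differentiating the weights therefore contributes at most $18\beta\gamma|\theta'(t_k)|\le|\theta'(t_k)|$ to $g_{k,N}$, while $F$ contributes $-2|\theta'(t_k)|$. It follows that
$$|\xi_{k,i}|<\tfrac\pi2\quad\Longrightarrow\quad g_{k,i}\le-\frac{\gamma w_kb_{k,i}}3-\mathbf 1_{\{i=N\}}|\theta'(t_k)|.\tag{19}$$

Let $k$ be the first index with $\theta(t_k)\le1/2$. It exists because $t_B=0$. There are two cases.

*Case 1: $\sum_{j<k}(1-\theta(t_j))\ge1/2$.* For $j<k$ we have $\theta'(t_j)^2\ge2(1-\theta(t_j))$. Only indices with $|t_j|<\pi/2$ contribute to the sum, so (19) gives $\sum_{j<k}g_{j,N}^2\ge1$.

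*Case 2: the sum is less than $1/2$.* Then $\prod_{j<k}\theta(t_j)\ge1/2$, so $w_k\ge1/4$. Take the first $i\ge1$ with $|\xi_{k,i}|<\pi/2$, which exists because $|t_k|\le\pi/4$. By (18) and (19), $g_{k,i}\le-r_0$. ∎

**Lemma 5.** Let $z$ be any point with $t_B=0$. Then $\|\nabla F(z)+\nu\nabla q(z)\|\ge r_0$ for all $\nu\in[1,2]$ in the delayed gadget, and for all $\nu\ge1$ in the direct gadget.

*Proof.* In both gadgets, $\partial_sF=-8\sqrt N\cos(\sigma/(8N))$.

*Delayed gadget.* If $|\sigma|<\pi/2$, then
$$\partial_s(F+\nu q)\le\sqrt N\big(-8\cos(\pi/16)+\pi+18\gamma\big)\le-1.$$
If $|\sigma|\ge\pi/2$, then $\nabla_\alpha f(z)=0$. Since $\omega^*(\alpha)$ has $s=0$,
$$\nabla_\alpha q(z)=-\nabla f^*(\alpha)=\gamma\nabla_\alpha V(\alpha,\omega^*(\alpha)).$$
Lemma 4 applies with $\beta=\nu$.

*Direct gadget.* If $|\sigma|>10$, then $|\nu\,\partial_sq|\ge\sqrt N(10-9\gamma)\ge9\sqrt N$, so the $s$-component of the residual has magnitude at least one.

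Suppose that $|\sigma|\le10$. The LL minimizer has $\sigma=-\gamma V$, so $q=\frac12(\sigma+\gamma V)^2$. With $\beta=\nu(\sigma+\gamma V)$, the two blocks of the residual are
$$\nabla_\alpha F+\beta\gamma\nabla_\alpha V\qquad\text{and}\qquad\sqrt N\Big(\beta-8\cos\frac\sigma{8N}\Big).$$
Here $8\cos(\sigma/(8N))\in[2,8]$. Either the second block has magnitude at least one, or $\beta\in[1,9]$ and Lemma 4 applies. ∎

We now assign a *depth* to each coordinate. The variable $s$ has depth zero. The remaining scalar coordinates have depths $1,2,\dots$ in the order
$$y_{1,1},\,x_{1,1},\,\dots,\,y_{1,N},\,x_{1,N},\,y_{2,1},\,\dots,\,y_{B,N},\,x_{B,N}.$$
Each $y_{k,i}$ is listed entry by entry, and is omitted in the direct gadget. Thus $t_B$ has depth $BN(h+1)$ in the delayed gadget and $BN$ in the direct gadget.

If a coordinate of depth at least two and its predecessor are both zero, then the corresponding partial derivative of $f$ is zero. This follows from three facts: $A$ is tridiagonal; $a$, $\theta$ and their derivatives vanish at zero; and $t_{k-1}=0$ forces $w_k=0$. Also, $\partial_{t_k}F=0$ when $t_k=0$. We obtain the following property.

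> **(Z)** For every $d\ge0$, at a point supported on depths at most $d$, $\nabla f$ is supported on depths at most $d+1$ and $\nabla F$ is supported on depths at most $d$.

For matrices $X,Y$ with orthonormal columns, define the rotated instance
$$\tilde F(\alpha,\omega)=F(X^\top\alpha,Y^\top\omega),\qquad\tilde f(\alpha,\omega)=f(X^\top\alpha,Y^\top\omega)+\frac c2\|(I-YY^\top)\omega\|^2.$$
Rotation preserves Assumptions 1 and 2 with $z_0=0$, as well as any bound on $|F|$. If $(\alpha,\omega)$ is an $(\epsilon,\delta)$-KKT point of the rotated instance, then its *image* $(X^\top\alpha,Y^\top\omega)$ is one of the original instance. The next lemma is the resisting-oracle argument of [16], adapted to two oracles.

**Lemma 6.** Suppose that an instance satisfies (Z). For every deterministic algorithm with finite budgets $N_{\rm U}$ and $N_{\rm L}$, there is a rotation on which the image of the output vanishes at all depths greater than $N_{\rm L}$. The same holds with the roles of the two oracles exchanged.

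*Proof.* Let each ambient dimension exceed the original one by $N_{\rm U}+N_{\rm L}+1$, and fix the columns of depth zero. At the $d$-th LL query, choose the columns of depth $d$ orthogonal to all earlier columns and to the corresponding block of every query so far, including the current one. After the algorithm stops, choose the remaining columns in the same way, and also orthogonal to the output.

The image of the $d$-th LL query is then supported on depths at most $d-1$. The image of a UL query made after exactly $d$ LL queries is supported on depths at most $d$. By (Z), every answer depends only on columns already chosen. The answers are therefore consistent with the final rotation, and the output has the stated support. ∎

### B.3 Proof of Theorem 2

We take $z_0=0$ and let $C$ be a sufficiently large absolute constant.

**The instance for LL calls.** Let $h=2^J$ be the largest power of two with $4C_1h^2\le\kappa$. Define
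$$\bar\nu=\frac1{24}\sqrt{\frac{L_F\Delta}{c\delta}},\qquad N_0=\Big\lfloor\frac{4\bar\nu L_f}{C_1L_F}\Big\rfloor=\Big\lfloor\frac{T_*}{6C_1\sqrt\kappa}\Big\rfloor,$$
$$r=\frac{8\epsilon}{r_0L_F},\qquad G=\frac{L_Fr^2}4,\qquad\bar B=\Big\lfloor\frac\Delta{48hG}\Big\rfloor.$$
The condition on $\delta$ in (6) gives $T_*\ge\kappa^{3/2}$. The other conditions then ensure that $J,N_0,\bar B\ge1$ and that
$$hN_0\asymp T_*,\qquad h\bar B\asymp\Delta/G\asymp K_*,\qquad h^2=\mathcal O(N_0).\tag{20}$$

For $0\le j\le J$, put $N_j=2^jN_0$ and $\nu_j=C_1N_jL_F/(4L_f)$. Then $\nu_j=2^j\nu_0$ and $\nu_0\le\bar\nu$. The instance is the sum of the following components, on disjoint sets of variables.

- For each $j<J$, a delayed gadget with $N=N_j$ and $B=2^{J-j}\bar B$.
- For $j=J$, a direct gadget with $N=N_J$ and $B=h\bar B$.
- One more LL variable $s_0$, of depth zero, with UL term $-\frac\Delta4\sin(s_0\sqrt{L_F/\Delta})$ and LL term $\frac c2s_0^2$.

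Gadget $j$ enters with its objectives rescaled to $G\,F(z/r)$ and $(G/\nu_j)f(z/r)$. Every coordinate keeps its depth, so the sum satisfies (Z).

**The assumptions hold.** By Lemma 3, each rescaled gadget has smoothness constants $L_F$ and $L_f$. Its strong convexity constant is at least $L_f/(4C_1h^2)\ge c$. These properties pass to the sum. Summing the geometric series gives
$$|F|\le\frac\Delta4+G\,(6h\bar B+128hN_0)\le\frac\Delta2,$$
where the last step uses (20) and $K_*\ge CT_*$. Thus Assumption 1 holds, and smoothness gives $\|\nabla F\|\le\sqrt{2L_F\Delta}$. Finally,
$$\|\omega^*(0)\|^2\le r^2\sum_j\frac{C_1h^2}{N_j}=\mathcal O(\epsilon^2/L_F^2),$$
which is at most $D^2$ by (6).

**Every multiplier fails.** In each gadget, the last coordinate has depth at least $h^2\bar BN_0$. By (20), this exceeds $K_*T_*/C$. Suppose that $N_{\rm L}\le K_*T_*/C$. Lemma 6 gives a rotation for which the image $z$ of the output has all these last coordinates equal to zero. Assume that $q(z)\le\delta$, and consider any $\nu\ge0$.

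- If $\nu\le\nu_0$, we use the variable $s_0$. Since $\frac c2s_0^2\le q(z)$, we have $|s_0|\le\sqrt{2\delta/c}\le\sqrt{\Delta/L_F}$. The $s_0$-component of the residual has magnitude at least
$$\tfrac18\sqrt{L_F\Delta}-\bar\nu\sqrt{2c\delta}\ge\tfrac1{16}\sqrt{L_F\Delta}\ge2\epsilon.$$
- If $\nu\in[\nu_j,2\nu_j]$ for some $j<J$, apply Lemma 5 to gadget $j$ with multiplier $\nu/\nu_j$. The residual is at least $Gr_0/r=2\epsilon$.
- If $\nu\ge\nu_J$, the direct gadget gives the same bound.

Hence $\mathcal K(z)\ge4\epsilon^2$, and the output is not an $(\epsilon,\delta)$-KKT point.

**The instance for UL calls.** This part is a bounded single-level chain, as in [16]. Let $f=\frac c2\omega^2$ with $\omega\in\mathbb R$, let $\alpha=(x_1,\dots,x_B)$, and put
$$F^0(\alpha)=-\sum_{i=1}^B\big[a(x_{i-1})+\theta(x_{i-1})\phi(x_i)\big],\qquad x_0:=\pi/2.$$
Then $|F^0|\le2B$, and $\nabla F^0$ is $C_2$-Lipschitz for an absolute constant $C_2$. Give $x_i$ depth $i$ and $\omega$ depth zero. Property (Z) holds with the two objectives exchanged. If $x_B=0$, the first $i$ with $|x_i|<\pi/2$ satisfies $\partial_iF^0\le-1/3$.

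Take $F=G'F^0(\alpha/r')$, where
$$r'=6C_2\epsilon/L_F,\qquad G'=6\epsilon r',\qquad B=\lfloor\Delta/(4G')\rfloor\asymp K_*.$$
This $F$ is $L_F$-smooth and satisfies $|F|\le\Delta/2$. Moreover, $\|\nabla_\alpha F\|\ge2\epsilon$ whenever $x_B=0$. Since $\nabla_\alpha q=0$, no multiplier reduces this residual. If $N_{\rm U}\le K_*/C$, then $N_{\rm U}<B$, and Lemma 6 completes the proof. ∎

## C Proof of Theorem 3

Let $\mathcal R$ denote the right-hand side in Theorem 3. For $\epsilon^2=\delta=\varepsilon$,
$$K_*=\frac{L_F\Delta}\varepsilon,\qquad K_*T_*=\Big(\frac{(\kappa^2L_fL_F)^{1/3}\Delta}\varepsilon\Big)^{3/2}.$$
For all sufficiently small $\varepsilon$, we have $\varepsilon\le L_F\Delta$, the first term of (5) dominates the other two, and the last three conditions in (6) hold. Moreover, $\mathcal R\to0$ as $K\to\infty$, uniformly in $T\ge1$. For a suitable $K_0$, both choices of $\varepsilon$ below are therefore small enough. Let $C_3$ be a large absolute constant.

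For the upper bound, take $\varepsilon=C_3\mathcal R$. Then $K_*\le K/C_3$ and $K_*T_*\le KT/C_3^{3/2}$. By Theorem 1, SLIM stays within both budgets, so $\mathcal R^*(K,T)\le C_3\mathcal R$.

For the lower bound, take $\varepsilon=\mathcal R/C_3$. One of the two terms of $\mathcal R$ is at least $\mathcal R/2$. Hence either $K\le2K_*/C_3$ or $KT\le(2/C_3)^{3/2}K_*T_*$. Theorem 2 applies in both cases and gives $\mathcal R^*(K,T)\ge\mathcal R/C_3$. ∎
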